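# Instance-Optimal Learning of Contextual Runtime Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual runtime monitor assigns to each operating context one of $n$ controllers. Luque-Cerpa et al. learn such a monitor from $T$ simulations under a $d$-dimensional logistic model, with regret $O(\sqrt{\log^2 T/T})$ in the worst context. The hidden factor grows like $nd\sqrt\kappa$, where $\kappa$ is exponential in the size of the logits. We determine the optimal rate at each instance. After an explicit burn-in, our learner has regret $O(\Gamma/\sqrt T)$, where $\Gamma$ is a curvature-weighted Gaussian width of the comparisons between nearly best controllers. For every context set and every instance, we prove a local asymptotic lower bound against all adaptive learners. It matches up to a universal constant whenever the failure probability $\delta$ is at most $\min\{1/100,1/n\}$. We also show that, over sets of $M$ contexts, the minimax number of simulations for small regret $\varepsilon$ has order $nd\,\varepsilon^{-2}(\min\{\log M,\ d+\log n,\ d\log(1/\varepsilon)\}+\log(1/\delta))$.

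**Index Terms:** Runtime assurance, logistic bandits, experimental design, Gaussian width

## I. INTRODUCTION

Learned controllers tend to be reliable in some conditions and unreliable in others. Luque-Cerpa et al. [1] exploit this with a monitor that hands control to the member of an ensemble least likely to violate a safety specification in the current context. The monitor is trained in a simulator, where the learner chooses both the context and the controller. It is judged by its excess violation probability in the worst context.

Theorem 1 of [1] bounds this regret by $O(\sqrt{\log^2T/T})$. For a fixed confidence level, its proof gives order $nd\sqrt{\kappa/T}\log T$, times a power of the parameter norm. Here $1/\kappa$ is the smallest variance that an outcome can have. The guarantee therefore gets weaker when some controller can be very safe.

Consider a vehicle with one controller for dry roads and another for heavy rain. The choice is easy at either extreme, and the regret is decided at the rain levels where the two are about equally safe. This suggests that the rate should depend only on how well the learner can compare nearly tied controllers. We make this precise in three results.

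1. **An instance-dependent bound (Theorem 1).** The regret is $O(\Gamma/\sqrt T)$ for a Gaussian width $\Gamma$ of the near ties. Even in the worst case this is $O(\sqrt{nd(d+\log(n/\delta))/T})$, with no factor of $\kappa$ or $\log T$.
2. **Optimality at every instance (Theorem 2).** For $\delta\le\min\{1/100,1/n\}$ and large $T$, no adaptive learner improves on this by more than a universal constant, even if it knows the instance to within $O(T^{-1/2})$.
3. **The minimax rate (Theorem 3).** We determine the worst-case number of simulations, including all logarithmic factors, at every confidence level $\delta\le1/100$.

Section II reviews earlier work and Section III defines the problem. Section IV gives the learner and Section V states its optimality. All proofs are in the Appendix.

## II. RELATED WORK

### A. Monitors and Active Context Selection

The monitors of [1] extend the Simplex architecture [2]. Their sampling rule and analysis adapt those of Das et al. [3], whose upper and lower bounds for preference learning differ by $\sqrt\kappa$ and further factors. Recent work on active context selection [4], [5] averages the regret over contexts. Ranking and selection with covariates [6] controls the probability of a good choice at an individual context. Our guarantees hold in all contexts simultaneously.

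### B. Logistic Bandits

Jun et al. [7] and Mason et al. [8] give fixed-design confidence bounds and curvature-weighted designs. Applied to each controller, these tools already give regret $O(\sqrt{nd\log(nM/\delta)/T})$ on $M$ contexts, after order $\kappa nd(d+\log(nM/\delta))$ rounds. Thus removing $\kappa$ from the leading term is not new in itself. Theorem 1 replaces this worst-case quantity by the optimal one for the instance, and Theorem 3 improves it even in the worst case. Liu et al. [9] determine the simple regret of a single recommendation up to logarithms, with a lower bound for one hypercube action set.

### C. Gaussian Width in Pure Exploration

Katz-Samuels et al. [10] introduced designs that minimize a Gaussian width, and we use their objective. Their width lower bound concerns a non-interactive estimator. Maiti et al. [11] use a Gaussian prior to show that the width characterizes *non-adaptive* $\varepsilon$-best-arm identification. They also show that adaptive learners can beat it by polynomial factors. Our main point is that, for regret in the worst context, the width also constrains adaptive learners. The proof combines a Gaussian prior with a minimax theorem for Fernique's coupling functional (see [12] for its history). Other tools are credited where they are used.

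## III. PROBLEM FORMULATION

**Notation.** Let $\sigma(x)=1/(1+e^{-x})$ and $\dot\sigma=\sigma(1-\sigma)$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only, and $K_0,K_1,\dots$ are universal constants. Throughout, $\delta\in(0,1/100]$ and $L=\log(1/\delta)$.

### A. Monitor-Guided Systems

We use the statistical model of [1]. There are $n\ge2$ controllers and a known compact context set $\mathcal X\subset\mathbb R^d$ with $M\le\infty$ points. Passing to its span, we assume that $\mathcal X$ spans $\mathbb R^d$. Controller $c$ violates the specification in context $\xi$ with probability $\sigma(\theta_c^\top\xi)$.

As in [1], stack the $\theta_c$ into $\theta\in\mathbb R^{nd}$, and let $\xi^c$ have $\xi$ in block $c$ and zeros elsewhere. Put
$$\mathcal A=\{\xi^c:\xi\in\mathcal X,\ c\le n\},\qquad \|h\|_{\mathcal A}=\max_{a\in\mathcal A}|h^\top a|,\qquad v_\theta(a)=\dot\sigma(\theta^\top a).$$
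The learner knows a number $q\ge2$ with $\theta\in\Theta_q=\{\|\theta\|_{\mathcal A}\le q\}$. The bounded parameters and contexts of [1] imply such a bound. Set $\kappa=1/\dot\sigma(q)$.

### B. Problem Statement

In each of at most $T$ rounds, a possibly randomized learner picks $a\in\mathcal A$ using the past. It observes a fresh Bernoulli outcome of mean $\sigma(\theta^\top a)$. It then returns a monitor $\pi:\mathcal X\to\{1,\dots,n\}$, whose regret is
$$R(\pi,\theta)=\sup_{\xi\in\mathcal X}\big[\sigma(\theta^\top\xi^{\pi(\xi)})-\sigma(\ell_\theta(\xi))\big],\qquad \ell_\theta(\xi)=\min_c\theta^\top\xi^c .$$

## IV. LEARNING CONTEXTUAL MONITORS

We first define the quantity that governs the regret. The nearly best controllers, and the comparisons between them, are
$$O_r(\xi,\theta)=\{c:\theta^\top\xi^c\le\ell_\theta(\xi)+r\},$$
$$Z_r(\theta)=\{\dot\sigma(\ell_\theta(\xi))(\xi^c-\xi^{c'}):\ \xi\in\mathcal X,\ c,c'\in O_r(\xi,\theta)\}.$$
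A *design* $\lambda$ is a finitely supported distribution on $\mathcal A$. For continuous weights $u:\mathcal A\to(0,1]$, let $H_u(\lambda)=\sum_a\lambda(a)u(a)aa^\top$, and write $H_\theta$ for $H_{v_\theta}$. For $H\succ0$ and $G\sim N(0,H^{-1})$, let
$$w(Z,H)=\mathbb E\sup_{z\in Z}|z^\top G|,\qquad s(Z,H)=\sup_{z\in Z}\|z\|_{H^{-1}},\qquad \gamma=w+s\sqrt L .$$
Our complexity measure is
$$\Gamma_r(\theta)=\inf_{\lambda:\,H_\theta(\lambda)\succ0}\gamma\big(Z_r(\theta),H_\theta(\lambda)\big).$$
For a large enough $K_0$, set
$$D=\min\{d,\log 2M\},\qquad \Lambda_0=D+\log n+L,\qquad r_T=K_0\sqrt{\kappa nd\Lambda_0/T}.$$

The learner is built from three operations.

**Measure a logit.** Run the pair $a$ until both outcomes have occurred. Give each run an independent $\mathrm{Exp}(1)$ duration, and let $\tau_y$ be the time at which the first run with outcome $y$ ends. Return $\log(\tau_0/\tau_1)$. This is inverse binomial sampling [13] with exponential clocks as in [14]; see also [15] on sequential estimation of log odds.

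**Fit.** The procedure $\mathrm{Fit}(u,\lambda,m)$ draws $a_1,\dots,a_m$ independently from $\lambda$. It measures the logit of $a_i$ with probability $u(a_i)$ and skips it otherwise. It returns the least-squares estimate from the measured logits, or $0$ if this is not unique.

**Choose a reference design.** The design $\lambda_u$ picks $c$ uniformly. It then picks $\xi$ from a Kiefer–Wolfowitz design [16] for $\{\sqrt{u(\xi^c)}\,\xi:\xi\in\mathcal X\}$.

> **Algorithm 1.** Let $m=\lfloor T/26\rfloor$ and $r=r_T$.
>
> 1. With $u\equiv1/\kappa$, compute $\tilde\theta=\mathrm{Fit}(u,\lambda_u,m)$.
> 2. Set $u=v_{\tilde\theta}$. Choose $\lambda$ with $\gamma(Z_{r/2}(\tilde\theta),H_u(\lambda))\le2\Gamma_{r/2}(\tilde\theta)$.
> 3. Compute $\hat\theta=\mathrm{Fit}(u,(\lambda+\lambda_u)/2,m)$.
> 4. Return $\pi(\xi)\in\arg\min\{\hat\theta^\top\xi^c:c\in O_{r/2}(\xi,\tilde\theta)\}$.
>
> If the $T$ rounds run out earlier, return any monitor.

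**Theorem 1.** *Let $\theta\in\Theta_q$ and $T\ge K_0^2\kappa nd\Lambda_0$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(\pi,\theta)\lesssim\frac{\Gamma_{r_T}(\theta)}{\sqrt T}\lesssim\sqrt{\frac{v_*\,nd\,\Lambda_0}{T}},\qquad v_*=\max_\xi\dot\sigma(\ell_\theta(\xi))\le\tfrac14 .$$
*Moreover, $\Gamma_{r_T}(\theta)$ decreases to $\Gamma_0(\theta)$ as $T\to\infty$.*

*Remark 1.* If every context has a controller with violation probability at most $p$, then $v_*\le p$. Safe ensembles thus have a smaller leading term. For fixed $\delta$, the burn-in is $O(\kappa n^2d^2)$, and the bound of [1] needs that many rounds to be informative.

## V. OPTIMALITY

### A. Every Instance

Let $k=\max_{\xi\ne0}|O_0(\xi,\theta)|\le n$ be the largest number of controllers tied for best in one context.

**Theorem 2.** *Fix $\mathcal X$, $\delta$ and $\theta$ with $\|\theta\|_{\mathcal A}<q$. There is $T_0$ such that, for every $T\ge T_0$ and every learner, some $\theta'\in\Theta_q$ with $\|\theta'-\theta\|_{\mathcal A}\le r_T$ satisfies*
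$$R(\pi,\theta')\gtrsim\sqrt{\frac{L}{L+\log k}}\cdot\frac{\Gamma_0(\theta)}{\sqrt T}$$
*with $\mathbb P_{\theta'}$-probability greater than $\delta$.*

Let $\mathfrak R_T(\theta)$ be the infimum of the regrets that a learner can guarantee, with probability $1-\delta$, at every $\theta'$ with $\|\theta'-\theta\|_{\mathcal A}\le r_T$. This learner may know $\theta$.

**Corollary 1.** *If also $\delta\le1/k$, then*
$$\Gamma_0(\theta)\lesssim\liminf_{T\to\infty}\sqrt T\,\mathfrak R_T(\theta)\le\limsup_{T\to\infty}\sqrt T\,\mathfrak R_T(\theta)\lesssim\Gamma_0(\theta).$$
*Algorithm 1 attains the upper bound without knowing $\theta$.*

*Remark 2.* The factor involving $k$ cannot be dropped. With one context and $\theta=0$, we have $\Gamma_0\asymp\sqrt{n(L+\log n)}$, while median elimination [17] has regret $O(\sqrt{nL/T})$.

### B. The Worst Case

Let $N^*$ be the least $T$ with the following property. For every compact $\mathcal X\subset\mathbb R^d$ with at most $M$ points, some learner has $\mathbb P_\theta(R\le\varepsilon)\ge1-\delta$ for all $\theta\in\Theta_q$.

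**Theorem 3.** *There is a universal $\varepsilon_0>0$ such that, for $n\ge2$, $3\le d\le M\le\infty$ and $0<\varepsilon\le\varepsilon_0/\sqrt\kappa$,*
$$N^*\asymp\frac{nd}{\varepsilon^2}\,(\Lambda+L),\qquad \Lambda=\min\Big\{\log M,\ d+\log n,\ d\log\frac1\varepsilon\Big\}.$$

## VI. CONCLUSION

Under the logistic model, the optimal regret of a contextual monitor is governed by a Gaussian width of its ties. We have not optimized constants or computation, and we do not claim that the burn-in is optimal. The threshold $T_0$ in Theorem 2 depends on the instance, whereas Theorems 1 and 3 are non-asymptotic.

## APPENDIX OUTLINE

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Corollary 1. Appendix C proves Theorem 3. We use five standard facts.

- **(F1)** $\dot\sigma(x+y)\le e^{|y|}\dot\sigma(x)$. The KL divergence from $\mathrm{Ber}(\sigma(x))$ to $\mathrm{Ber}(\sigma(x+y))$ is $\int_0^y(y-t)\dot\sigma(x+t)\,dt$. It is at most $y^2/8$, and at most $\frac e2\dot\sigma(x)y^2$ if $|y|\le1$.
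- **(F2)** If $H\succeq tH'$, then $w(Z,H)\le t^{-1/2}w(Z,H')$ by Jensen's inequality. The same bound holds for $s$.
- **(F3)** The variable $\sup_Z|z^\top G|-w$ is sub-Gaussian with variance proxy $s^2$ [18, Ch. 5]. Since $s^2\le\frac\pi2w^2$, the supremum has second moment at most $(1+\frac\pi2)w^2$.
- **(F4)** Let $V=\sum_{j\ge1}2E_j/j^2$ with independent $E_j\sim\mathrm{Exp}(1)$, and let $g\sim N(0,1)$ be independent. Then $\sqrt Vg$ is standard logistic [19], as both have characteristic function $\prod_j(1+t^2/j^2)^{-1}$. Wallis's product gives $\mathbb Ee^{V/8}=\pi/2$. From $V\ge(E_1+E_2)/2$ we get $\mathbb E[1/V]\le2$.
- **(F5)** If $Y_1,\dots,Y_m$ are independent symmetric $p\times p$ matrices with $\mathbb Ee^{Y_i}\preceq e^xI$, then $\mathbb P(\lambda_{\max}(\sum Y_i)\ge t)\le pe^{mx-t}$ [20, Thm. 3.6].

## APPENDIX A: PROOF OF THEOREM 1

### A. Auxiliary Results

Lemmas 1 and 3 also hold for $n=1$.

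**Lemma 1 (Reference design).** *Let $\mathcal A_u=\{\sqrt{u(a)}\,a:a\in\mathcal A\}$ and $H=H_u(\lambda_u)$. Then $s(\mathcal A_u,H)\le\sqrt{nd}$ and $w(\mathcal A_u,H)\lesssim\sqrt{nd(D+\log n)}$.*

*Proof.* A Kiefer–Wolfowitz design on a compact spanning subset of $\mathbb R^d$ has a moment matrix $A$ with $\|x\|_{A^{-1}}^2\le d$ on that set. The matrix $H$ is block diagonal with blocks of the form $A/n$, which gives the first bound. The supremum within one block has mean at most $\sqrt{nd}\min\{\sqrt d,\sqrt{2\log2M}\}$. By (F3), maximizing over the $n$ blocks adds at most $\sqrt{2nd\log n}$. ∎

**Lemma 2 (Properties of $\Gamma$).**

*(a) If $\|\theta'-\theta\|_{\mathcal A}\le\eta\le1$, then $O_r(\xi,\theta')\subseteq O_{r+2\eta}(\xi,\theta)$ and $\Gamma_r(\theta')\le e^{3/2}\Gamma_{r+2\eta}(\theta)$.*

*(b) $\Gamma_r(\theta)\downarrow\Gamma_0(\theta)$ as $r\downarrow0$.*

*(c) $\Gamma_r(\theta)\lesssim\sqrt{v_*nd\Lambda_0}$ for $r\le1$.*

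*Proof.* (a) All logits, and hence their minima, move by at most $\eta$. This gives the inclusion. By (F1), each element of $Z_r(\theta')$ is $tz$ with $0<t\le e$ and $z\in Z_{r+2\eta}(\theta)$. Also $H_{\theta'}(\lambda)\succeq H_\theta(\lambda)/e$. Apply (F2).

(b) The triples $(\xi,c,c')$ defining $Z_r$ form compact sets that decrease to the set for $r=0$. Maxima of continuous functions over them therefore converge. For fixed $H$, dominated convergence gives $\gamma(Z_r,H)\downarrow\gamma(Z_0,H)$. Now exchange the infima over $r$ and $\lambda$.

(c) Take $u=v_\theta$. For $c\in O_r(\xi,\theta)$, (F1) gives $\dot\sigma(\ell_\theta(\xi))\le\sqrt{ev_*u(\xi^c)}$. Hence $\gamma(Z_r,H)\le2\sqrt{ev_*}\,\gamma(\mathcal A_u,H)$, and Lemma 1 applies. ∎

**Lemma 3 (Cost and error of Fit).** *Let $\theta\in\Theta_q$, $1/(e\kappa)\le u\le ev_\theta$, $\lambda\ge\lambda_u/2$ and $m\ge100\kappa nd\log(nd/\delta)$. Fix a compact $Z$. With probability at least $1-\delta/2$, $\mathrm{Fit}(u,\lambda,m)$ uses at most $13m$ rounds and returns $\hat\theta$ with*
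$$\sup_{z\in Z}|z^\top(\hat\theta-\theta)|\lesssim\gamma(Z,H_u(\lambda))/\sqrt m .$$

*Proof. One measurement.* Let $p=\sigma(\theta^\top a)$ and $v=p(1-p)$. By Poisson thinning, $\tau_1$ and $\tau_0$ are independent exponentials with rates $p$ and $1-p$. So $\log(\tau_0/\tau_1)-\theta^\top a$ is the logarithm of a ratio of independent $\mathrm{Exp}(1)$ variables, which is standard logistic.

*Cost.* The number $\nu$ of runs in this measurement satisfies $\mathbb P(\nu>j)=p^j+(1-p)^j\le(1-v)^{j-1}$ for $j\ge1$. Thus $\nu$ is stochastically dominated by $2+E/v$ with $E\sim\mathrm{Exp}(1)$. For $t=1/(2\kappa)\le v/2$,
$$\mathbb Ee^{t\nu}\le\frac{e^{2t}}{1-t/v}\le1+\frac{4t}v .$$
The measurement is made with probability $u(a)\le ev$, so the cost of one draw has moment generating function at most $1+4et$ at $t$. The total cost exceeds $13m$ with probability at most $e^{(4e-13)tm}\le e^{-m/\kappa}$.

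*Error.* Let $b_i$ indicate that $a_i$ is measured, and write $H=H_u(\lambda)$. By (F4), the noise terms may be represented as $\sqrt{V_i}g_i$, independent of all $(a_j,b_j)$. Put
$$A_1=\sum_ib_ia_ia_i^\top,\qquad A_2=\sum_ib_iV_ia_ia_i^\top,\qquad X_i=b_iH^{-1/2}a_ia_i^\top H^{-1/2}/B,$$
where $B=2e\kappa nd$. Then $\mathbb EX_i=I/B$, and $0\preceq X_i\preceq I$ by Lemma 1. Convexity of the exponential gives
$$\mathbb Ee^{-X_i}\preceq\Big(1-\frac{1-1/e}B\Big)I,\qquad \mathbb Ee^{V_iX_i/8}\preceq\Big(1+\frac{\pi/2-1}B\Big)I .$$
By (F5), each of $A_1\succeq mH/2$ and $A_2\preceq6mH$ fails with probability at most $nd\,e^{-m/(8B)}$. Together with the cost bound, the failure probabilities total at most $3\delta^2\le\delta/4$.

Condition on $(a_i,b_i,V_i)_{i\le m}$ with both matrix inequalities holding. Then $\hat\theta-\theta$ is centered Gaussian with covariance
$$A_1^{-1}A_2A_1^{-1}\preceq12A_1^{-1}\preceq24H^{-1}/m.$$
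Now (F2) and (F3) give the error bound, except with probability $\delta/4$. ∎

### B. Proof of Theorem 1

Here $r=r_T\le1$. Since $\log d\le D$, the condition on $m$ in Lemma 3 holds for large $K_0$. In Line 1 we have $\mathcal A=\sqrt\kappa\,\mathcal A_u$. By Lemmas 1 and 3, for large $K_0$, with probability at least $1-\delta/2$ this line uses at most $T/2$ rounds and gives $\|\tilde\theta-\theta\|_{\mathcal A}\le r/4$.

Condition on such a first stage. By (F1), Lemma 3 applies to Line 3. With probability at least $1-\delta/2$, that line uses at most $T/2$ rounds and
$$\sup_{z\in Z_{r/2}(\tilde\theta)}|z^\top(\hat\theta-\theta)|\lesssim\frac{\Gamma_{r/2}(\tilde\theta)}{\sqrt T}\lesssim\frac{\Gamma_r(\theta)}{\sqrt T},\tag{1}$$
by (F2) and Lemma 2(a).

Fix $\xi$, let $c^*$ be optimal there, and let $c=\pi(\xi)$. By Lemma 2(a), both lie in $O_{r/2}(\xi,\tilde\theta)\subseteq O_r(\xi,\theta)$. In particular $\hat\theta^\top(\xi^c-\xi^{c^*})\le0$. By (F1),
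$$\sigma(\theta^\top\xi^c)-\sigma(\theta^\top\xi^{c^*})\le e^2\dot\sigma(\ell_{\tilde\theta}(\xi))\,(\theta-\hat\theta)^\top(\xi^c-\xi^{c^*}),$$
which is at most $e^2$ times the supremum in (1). Lemma 2(b,c) gives the remaining claims. ∎

## APPENDIX B: PROOF OF THEOREM 2

### A. Reduction to Finitely Many Ties

Fix $\theta\in\Theta_q$, and write $Z=Z_0(\theta)$ and $O(\xi)=O_0(\xi,\theta)$. Assume $Z\ne\{0\}$, since otherwise there is nothing to prove. Let $W>0$ and $S>0$ be the infima over designs of $w(Z,H_\theta(\lambda))$ and $s(Z,H_\theta(\lambda))$. Averaging two designs gives
$$\Gamma_0(\theta)\le\sqrt2\,(W+S\sqrt L).\tag{2}$$

Let $H_0=H_\theta(\lambda_0)$, where $\lambda_0$ is the average of $\lambda_{v_\theta}$ and two designs attaining $W$ and $S$ within a factor $1.1$. By (F2) and Lemma 1,
$$w(Z,H_0)\le2W,\quad s(Z,H_0)\le2S,\quad s(\mathcal A,H_0)\le\sqrt{3\kappa nd},\quad w(\mathcal A,H_0)\lesssim\sqrt{\kappa nd(D+\log n)}.\tag{3}$$
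The set $\mathcal H=\{(H_0+H_\theta(\lambda))/2:\lambda\text{ a design}\}$ is convex and compact, and its members dominate $H_0/2$. So a fine enough finite net $Z'\subseteq Z\setminus\{0\}$ satisfies
$$w(Z',H)\ge W/2,\qquad s(Z',H)\ge S/2\qquad\text{for all }H\in\mathcal H.$$
This net depends on neither $T$ nor the learner.

For each $z\in Z'$, fix a context $\xi_z\neq0$ that generates it. Given a monitor $\pi$, let $\bar\pi(\xi)=\pi(\xi)$ if $\pi(\xi)\in O(\xi)$, and let $\bar\pi(\xi)=\min O(\xi)$ otherwise. For nonempty $U\subseteq Z'$, define
$$Q_U(h)=\max_{z\in U}\ \max_{c\in O(\xi_z)}\dot\sigma(\ell_\theta(\xi_z))\,h^\top\big(\xi_z^{\bar\pi(\xi_z)}-\xi_z^c\big).$$
Since $\xi^c-\xi^{c'}=(\xi^{\bar\pi}-\xi^{c'})-(\xi^{\bar\pi}-\xi^c)$, every monitor satisfies
$$Q_U(h)+Q_U(-h)\ge\max_{z\in U}|z^\top h|.\tag{4}$$

Let $\Delta$ be the least positive value of $\sigma(\theta^\top\xi_z^c)-\sigma(\ell_\theta(\xi_z))$ over $z\in Z'$ and $c\le n$, with $\Delta=\infty$ if there is none. If $\|h\|_{\mathcal A}\le r\le1$, then
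$$R(\pi,\theta+h)\ge\min\{\Delta-r/2,\ Q_U(h)/e\}.\tag{5}$$
The first bound applies if $\pi(\xi_z)\notin O(\xi_z)$ for some $z$. Otherwise (F1) gives the second.

Below, "for large $T$" means that $r\le1$ and that $\Delta-r/2$ exceeds the claimed regret. **For $\theta=0$ we have $\Delta=\infty$, so only $r\le1$ is required.**

### B. Auxiliary Results

**Lemma 4 (Confidence term).** *Let $r=\sqrt{\kappa ndL/T}$. For large $T$ and every learner, there is $h$ with $\|h\|_{\mathcal A}\le r$ such that $R(\pi,\theta+h)\gtrsim S\sqrt{L/T}$ with $\mathbb P_{\theta+h}$-probability greater than $\delta$.*

*Proof.* Let $H_1=T^{-1}\mathbb E_\theta\sum_{t\le T}v_\theta(a_t)a_ta_t^\top$, adding unused rounds if needed. Then $H=(H_0+H_1)/2\in\mathcal H$. Choose $z\in Z'$ with $\|z\|_{H^{-1}}\ge S/2$, and set
$$\alpha=\tfrac14\sqrt{L/T},\qquad h=\alpha H^{-1}z/\|z\|_{H^{-1}}.$$
By (3), $\|h\|_{\mathcal A}\le\alpha\sqrt{6\kappa nd}\le r$. By (4), after possibly negating $h$, the event $\mathcal E=\{Q_{Z'}(h)\ge\alpha S/4\}$ has $\mathbb P_\theta(\mathcal E)\ge1/2$. Data processing, the chain rule and (F1) give
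$$\tfrac12\log\frac1{\mathbb P_{\theta+h}(\mathcal E)}-\log2\le\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta+h})\le\tfrac e2Th^\top H_1h\le eT\alpha^2\le L/5 .$$
Thus $\mathbb P_{\theta+h}(\mathcal E)\ge\delta^{2/5}/4>\delta$. Apply (5). ∎

The width term needs two more steps. The first replaces binary outcomes by Gaussian ones. A *Gaussian query* at $a$ with precision $\tau$ returns $h^\top a+N(0,1/\tau)$ and has *price* $\tau/v_\theta(a)$.

**Lemma 5 (Exact simulation).** *There is a procedure that knows $\theta$, accesses $h$ only through Gaussian queries, and has the following property. Whenever $|h^\top a|\le1$, it outputs a $\mathrm{Ber}(\sigma((\theta+h)^\top a))$ variable at expected price at most $K_1$.*

*Proof.* Draw $V$ as in (F4) and query with precision $1/V$. The answer is positive with probability $x=\sigma(h^\top a)\in[1/4,3/4]$. This flips an $x$-coin at expected precision at most $2$. By Wald's identity, it suffices to use $O(v_\theta(a))$ flips in expectation.

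By symmetry, assume $p=\sigma(\theta^\top a)\le1/2$, so that $p\le2v_\theta(a)$. The target probability is $px/\phi$, where $\phi=px+(1-p)(1-x)\in[1/4,3/4]$ is the probability that a $p$-coin and an $x$-coin agree.

If $p\ge1/8$, flip both coins until they agree and output their common value, as in [22]. This takes at most $4$ flips of the $x$-coin on average.

If $p<1/8$, we use [21, Thm. 1]: for known $C>1$ and $\eta>0$ with $Cy\le1-\eta$, a $Cy$-coin can be generated from at most $9.5C/\eta$ flips of a $y$-coin on average. This yields a $\frac87(1-\phi)$-coin from $O(1)$ expected flips. Repeat the following step. With probability $1/8$ output 1; otherwise flip the $\frac87(1-\phi)$-coin and output 0 if it shows 0.

The probability $f$ of output 1 solves $f=1/8+(1-\phi)f$, so $f=1/(8\phi)$. The expected number of steps is $1/\phi\le4$. Finally, return the product of an $8p$-coin, an $x$-coin and an $f$-coin, generating the last two only if the first shows 1. The mean is $px/\phi$, and the expected number of flips is $O(p)$. ∎

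An adaptive learner can choose its design according to which comparisons remain undecided. The next lemma gives one measure on comparisons that works against all designs.

**Lemma 6 (A common witness).** *There is a probability measure $\mu$ on $Z'$ such that $w(U,H)\ge W/4$ for all $H\in\mathcal H$ and all $U\subseteq Z'$ with $\mu(U)\ge399/400$.*

*Proof.* Consider Fernique's functional
$$F(\mu,H)=\sup\{\mathbb E[X^\top G]:\ X\sim\mu,\ G\sim N(0,H^{-1})\},$$
where the supremum is over couplings. We may take $Z'$ symmetric from the start, so that $\max_\mu F(\mu,H)=w(Z',H)$.

Mixing couplings shows that $F$ is concave in $\mu$. A maximal coupling of two measures and Cauchy–Schwarz show continuity in $\mu$. Writing $G=H^{-1/2}g$ with $g$ standard Gaussian shows continuity in $H$.

We claim that $F$ is convex in $H$. On a segment $(H_t)$ of positive definite matrices, there is one invertible $P$ with $P^\top H_tP=\mathrm{diag}(\alpha_j(t))$, where each $\alpha_j$ is positive and affine. Write $G=P\,\mathrm{diag}(\alpha_j(t)^{-1/2})\,g$. Negating any coordinate of $g$ preserves its law, so
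$$F(\mu,H_t)=\sup_{(X,g)}\sum_j\alpha_j(t)^{-1/2}\,\big|\mathbb E[(P^\top X)_jg_j]\big| .$$
This is a supremum of convex functions of $t$, which proves the claim.

The minimax theorem [23] now gives $\mu$ with $F(\mu,H)\ge W/2$ for all $H\in\mathcal H$. Split $\mathbb E[X^\top G]$ according to whether $X\in U$. By Cauchy–Schwarz, (F3) and $w(Z,H)\le2\sqrt2\,W$,
$$W/2\le w(U,H)+5W\sqrt{1-\mu(U)}\le w(U,H)+W/4.\qquad∎$$

**Lemma 7 (Width term).** *Suppose $W\ge K_2S\sqrt{\log k}$, and let $r=K_3\sqrt{\kappa nd(D+\log n)/T}$, where $K_2,K_3$ are large enough. For large $T$ and every learner, there is $h$ with $\|h\|_{\mathcal A}\le r$ such that $R(\pi,\theta+h)\gtrsim W/\sqrt T$ with $\mathbb P_{\theta+h}$-probability greater than $1/100$.*

*Proof.* Let $\beta=400K_1$ and $\omega=W/\sqrt{\beta T}$. Draw $h\sim N(0,(\beta TH_0)^{-1})$. By (3) and Markov's inequality, $\mathbb P(\|h\|_{\mathcal A}>r)\le1/400$.

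Answer the learner's rounds using Lemma 5. If the next query would push the total price above $\beta T$, abort and output any monitor. The precisions are i.i.d. and positive, so only finitely many queries are made, whatever $h$ is. Given any $h$ with $\|h\|_{\mathcal A}\le r$, an abort has probability at most $1/400$.

*The posterior.* Let $\mathcal F$ be generated by the queries $(a_i,\tau_i)$, their answers, and all internal randomness. The choice of queries and the stopping rule contribute no factor depending on $h$ to the likelihood. Thus, given $\mathcal F$, we have $h=\bar h+G$, where $\bar h=\mathbb E[h\mid\mathcal F]$ and $G$ is centered Gaussian with precision matrix
$$\beta TH_0+\sum_i\tau_ia_ia_i^\top\preceq2\beta TH\qquad\text{for some }H\in\mathcal H.\tag{6}$$
The inequality follows from the cap on the price.

*Most comparisons remain undecided.* For $z\in Z'$, let
$$\Psi_z(y)=\max_{c,c'\in O(\xi_z)}\dot\sigma(\ell_\theta(\xi_z))\,y^\top(\xi_z^c-\xi_z^{c'}).$$
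By (3), $\Psi_z(h)$ is a maximum of at most $k^2$ centered Gaussians, each with standard deviation at most $2S/\sqrt{\beta T}$. Jensen's inequality gives
$$\mathbb E\Psi_z(\bar h)\le\mathbb E\Psi_z(h)\le4S\sqrt{\log k/(\beta T)}\le4\omega/K_2 .$$
The set $U=\{z\in Z':\Psi_z(\bar h)\le\omega/100\}$ is $\mathcal F$-measurable, and $\mathbb E[1-\mu(U)]\le400/K_2$. For large $K_2$, the event $\mu(U)\ge399/400$ has probability at least $1/2$.

*Undecided comparisons cause regret.* Condition on $\mathcal F$ within this event, so that $\pi$ and $U$ are fixed. By Lemma 6 and (6), $\max_{z\in U}|z^\top G|$ has mean at least $\omega/6$. By (F3) and the Paley–Zygmund inequality, it is at least $\omega/12$ with probability at least $1/11$. By (4) and the symmetry of $G$, we have $Q_U(G)\ge\omega/24$ with probability at least $1/22$. In that case
$$Q_U(h)\ge\omega/24-\omega/100\ge\omega/32.$$

So with probability at least $1/44-2/400>1/100$, we have $\|h\|_{\mathcal A}\le r$, no abort, and $Q_{Z'}(h)\ge\omega/32$. Without an abort, the output equals that of the uncapped simulation. For such $h$, the latter has the law of the learner's output on $\theta+h$. Apply (5), and choose an $h$ at least as bad as the average. ∎

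### C. Proofs of Theorem 2 and Corollary 1

Take $K_0\ge\max\{1,K_3\}$, so that both radii above are at most $r_T$. For large $T$, the perturbed instances lie in $\Theta_q$. If $W\ge K_2S\sqrt{\log k}$, the better of Lemmas 4 and 7 gives regret $\gtrsim\Gamma_0/\sqrt T$ by (2). Otherwise (2) gives $\Gamma_0\lesssim S\sqrt{L+\log k}$, and Lemma 4 suffices. This proves Theorem 2.

If $\delta\le1/k$, then $\log k\le L$, which gives the lower bound of Corollary 1. For the upper bound, let $\|\theta'-\theta\|_{\mathcal A}\le r_T$. For large $T$, Theorem 1 and Lemma 2(a) bound the regret at $\theta'$ by a constant times $\Gamma_{3r_T}(\theta)/\sqrt T$. Apply Lemma 2(b). ∎

## APPENDIX C: PROOF OF THEOREM 3

### A. Upper Bounds

Note that $\kappa\le\varepsilon^{-2}$. The term $d+\log n$ follows from Theorem 1.

**The term $\log M$.** First consider one controller, an accuracy $\eta\le\varepsilon$ and a failure probability $\delta'\le1/100$. Let $m$ be a large multiple of $d\eta^{-2}\log(2M/\delta')$. Run Line 1 of Algorithm 1 and then $\mathrm{Fit}(u,\lambda_u,m)$ with $u=v_{\tilde\theta}$, using at most $26m$ rounds. By Lemmas 1 and 3 with $n=1$, with probability at least $1-\delta'$ we have $\|\tilde\theta-\theta\|_{\mathcal A}\le1$ and
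$$\sup_a\sqrt{u(a)}\,|a^\top(\hat\theta-\theta)|\le\eta/e^2.$$
Since $u\ge1/(e\kappa)$, all logit errors are at most 1. By (F1), all $M$ violation probabilities are estimated within $\eta$. Call such an estimate *accurate*.

We now adapt median elimination [17]. In phase $j\ge1$, estimate each of the $n_j$ surviving controllers afresh, with
$$\eta_j=\tfrac\varepsilon8(3/4)^{j-1},\qquad \delta_j=\delta2^{-j}/(5M).$$
If $n_j\le2M$, return the monitor that picks the lowest estimate in each context. Otherwise keep the union, over contexts, of the $b_j=\lfloor n_j/(2M)\rfloor\ge n_j/(4M)$ controllers with the lowest estimates. Then $n_{j+1}\le n_j/2$.

Consider a phase that is not the last, and fix one best survivor per context. All of these are accurate except with probability $M\delta_j$. By Markov's inequality, fewer than $b_j$ survivors are inaccurate except with probability $4M\delta_j$. On these events, each context keeps either its best survivor or an accurate controller with no larger estimate. Its best available risk therefore rises by at most $2\eta_j$. In the last phase all estimates are accurate except with probability $2M\delta_j$, and the loss is again at most $2\eta_j$.

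The total loss is at most $\sum_j2\eta_j\le\varepsilon$, with failure probability at most $\delta$. The number of rounds is
$$\lesssim\frac{nd}{\varepsilon^2}\sum_{j\ge1}(8/9)^{j-1}(j+\log M+L)\lesssim\frac{nd}{\varepsilon^2}(\log M+L).$$

**The term $d\log(1/\varepsilon)$.** In the norm with unit ball $\mathrm{conv}(\pm\mathcal X)$, the set $\mathcal X$ contains an $(\varepsilon/q)$-net of at most $(1+2q/\varepsilon)^d$ points. Learn a monitor with regret $\varepsilon/2$ on the net and extend it by nearest neighbors. Moving to the net changes each violation probability by at most $\varepsilon/4$, so the regret is at most $\varepsilon$. Finally, $q\le2\cosh(q/2)=\sqrt\kappa\le1/\varepsilon$.

### B. Lower Bounds

**Step 1: the confidence term.** Take $\mathcal X=\{e_1,\dots,e_d\}$ and $\theta=0$. Every $H_\theta(\lambda)$ is diagonal with trace $1/4$, so $S\ge\sqrt{nd}/2$. Apply Lemma 4 with $T$ a small multiple of $ndL/\varepsilon^2$. Its condition $r\le1$ holds if $\varepsilon_0$ is small. Hence
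$$N^*\gtrsim ndL/\varepsilon^2.\tag{7}$$

**Step 2: many independent selection problems.** We embed copies of a Mannor–Tsitsiklis instance [24]. Let $\alpha=10\varepsilon$, $d_1=\lceil d/2\rceil$, $d_2=\lfloor d/2\rfloor$, and
$$J=\big\lfloor\min\{n/2,\ M/d_2,\ (4\alpha)^{-(d_1-1)/2}\}\big\rfloor\ge1.$$
Lift a maximal $2\sqrt\alpha$-separated subset of the unit ball of $\mathbb R^{d_1-1}$ to a hemisphere. This gives unit vectors $x_1,\dots,x_J\in\mathbb R^{d_1}$ with $x_j^\top x_{j'}\le1-2\alpha$ for $j\ne j'$. The contexts are the $P=Jd_2\le M$ vectors $\xi_{ji}=(x_j,e_i)$.

Form $J$ groups of $n'=\lfloor n/J\rfloor\ge2$ controllers, each with a designated leader. Leftover controllers have $\theta_c=0$. A controller in group $j$ has $\theta_c=(-x_j,y_c)$. Draw the coordinates independently for each *subproblem* $p=(j,i)$:

- The leader of group $j$ has $y_{c,i}=-\alpha$.
- With probability $1/2$ the subproblem is *null*, and the other members have $y_{c,i}=0$.
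- Otherwise one uniformly chosen non-leader has $y_{c,i}=-2\alpha$, and the rest have $0$.

All logits lie in $[-2,1]$. At $\xi_{ji}$, controllers outside group $j$ have logit at least $-1$. So the best controller is determined by subproblem $(j,i)$ alone, and any other choice costs at least $\alpha\dot\sigma(2)>\varepsilon$.

Each outcome depends on at most one subproblem, so the posterior given the transcript is a product measure. Let $\rho_p$ be the posterior odds against $p$ being null. It is the average of $n'-1$ likelihood ratios. Any monitor errs on $p$ with posterior probability
$$\mathrm{err}_p\ge\frac{\min\{1,\rho_p\}}{1+\rho_p}\ge\tfrac12e^{-|\log\rho_p|}.$$
Let $T_p$ count the rounds that concern $p$. Given that $p$ is null, $\rho_p$ has mean 1, and Jensen's inequality with (F1) gives
$$\mathbb E[\log(1/\rho_p)\mid p\text{ null}]\le\frac{\alpha^2\,\mathbb E[T_p\mid p\text{ null}]}{2(n'-1)}.$$
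Since $|\log\rho|\le\log(1/\rho)+2\rho$, it follows that
$$\mathbb E\sum_{p\text{ null}}|\log\rho_p|\le P+\frac{\alpha^2T}{2(n'-1)} .$$
With probability at least $1/4$, the sum is at most four times this bound and at least $P/2$ subproblems are null. By convexity, we then have
$$\sum_p\mathrm{err}_p\ge\frac P4\exp\Big(-8-\frac{4\alpha^2T}{P(n'-1)}\Big).$$
Given the transcript, the monitor succeeds with probability at most $\exp(-\sum_p\mathrm{err}_p)$. If the right side above were at least 1, the learner would fail with probability at least $(1-1/e)/4>\delta$. A successful learner therefore has
$$T\ge\frac{P(n'-1)}{4\alpha^2}(\log P-10).$$
Since $P(n'-1)\ge nd/12$, combining this with (7) gives
$$N^*\gtrsim\frac{nd}{\varepsilon^2}(1+\log P)\gtrsim\frac{nd}{\varepsilon^2}\min\Big\{\log M,\ \log(nd),\ d\log\frac1\varepsilon\Big\}.\tag{8}$$

**Step 3: the remaining regime.** Let $K_4\ge4$ be large. If $\Lambda\le K_4\log(nd)$, then (7) and (8) finish the proof. Otherwise
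$$b=\min\{d,\lfloor\log_2(M/d)\rfloor\}\ge\Lambda/2.$$
Let $\mathcal X$ be the union of $\lfloor d/b\rfloor$ copies of $\{\pm b^{-1/2}\}^b$ on disjoint blocks of coordinates. It has at most $M$ points. We work in its span, at $\theta=0$.

Every $H=H_\theta(\lambda)$ has trace $1/4$. So for some controller and some block, the $b$ corresponding diagonal entries sum to at most $b/(2nd)$. The components of $G$ for different controllers are independent, and $(H^{-1})_{ii}\ge1/H_{ii}$. Summing over that block and using Jensen's inequality,
$$w(Z,H)\gtrsim b^{-1/2}\sum_iH_{ii}^{-1/2}\gtrsim\sqrt{ndb}.$$
Thus $W\gtrsim\sqrt{nd\Lambda}$, while $S\le\sqrt{nd}$ by Lemma 1. Since $\Lambda>K_4\log n$, the hypothesis of Lemma 7 holds for large $K_4$.

Apply that lemma with $T$ a small multiple of $nd\Lambda/\varepsilon^2$. Here $D+\log n\lesssim\Lambda$, so $r\le1$ if $\varepsilon_0$ is small. Hence $N^*\gtrsim nd\Lambda/\varepsilon^2$. Together with (7), this proves Theorem 3. ∎
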